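# Popular Critical Matchings under Joint Quotas: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nasre, Nimbhorkar, Ranjan and Sarkar showed that every many-to-many bipartite instance with strict preferences and two-sided lower quotas has a popular critical matching. A quota restricts the number of partners of one vertex. We ask which restrictions on several vertices at once preserve their guarantee. A *joint quota* is a finite set $D$ of permitted degree vectors, imposed on disjoint groups of vertices in addition to the usual quotas. We classify every fixed $D$, over instances in which the restrictions can be met. If $D$ is a product of intervals, a largest popular critical matching can be computed efficiently. If $D$ is any other set with an exchange property that we call *alignment*, a popular critical matching always exists and can be computed efficiently, but finding a largest one is NP-hard. For every remaining $D$, existence can fail and is NP-hard to decide. For a wider class that includes disjoint regional quotas, some critical matching has unpopularity factor at most 2 among the critical matchings, and this bound is tight.

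## 1. Introduction

This paper studies many-to-many matching with two-sided preferences when the numbers of partners of different vertices are restricted jointly. Such restrictions are common. Residency programmes cap the total intake of the hospitals in a region [10]. Tuition exchanges require a college to receive about as many students as it sends [4]. A laboratory course may need an even enrolment. Nasre, Nimbhorkar, Ranjan and Sarkar [17] proved that individual lower and upper quotas are always compatible with popularity. We determine which joint restrictions share this property.

We start from their model. Let $G=(A\cup B,E)$ be a bipartite graph and let $V=A\cup B$. Each vertex $v$ ranks its neighbours strictly and has quotas $[q^-(v),q^+(v)]$. A *matching* is a set $M\subseteq E$ whose degree vector $\deg M$ is at most $q^+$. The *deficiency* of a vector $x$ is
$$\operatorname{def}(x)=\sum_v\max\{0,q^-(v)-x_v\},$$
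and the deficiency of $M$ is that of $\deg M$.

**Definition 1 (Joint quota).** Let $T$ be a finite set of *terminals*, each assigned to side $A$ or side $B$. A joint quota is a finite nonempty set $D\subseteq\mathbb Z_{\ge0}^T$. A *$D$-instance* is an instance as above together with disjoint, side-preserving copies of $T$ in $V$, called *groups*. A matching is *admissible* if its degree vector on every group lies in $D$. It is *critical* if it has minimum deficiency among admissible matchings.

We assume throughout that an admissible matching exists.

**Popularity:** To compare matchings $N$ and $M$, a vertex discards the partners common to both. It pads the smaller of the two remaining sets with copies of $\bot$, which it ranks last. It then pairs the two sets by a bijection and casts one vote per pair. Let $\mathbf{corr}$ denote the collection of these bijections. Let $\Delta(N,M,\mathbf{corr})$ be the number of votes for $N$ minus the number for $M$.

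**Definition 2 (Popular critical matching).** A critical matching $M$ is popular if $\Delta(N,M,\mathbf{corr})\le0$ for every critical $N$ and every $\mathbf{corr}$.

A joint quota can destroy popularity. Take quotas $[0,1]$ and the lists
$$a_1:b_1\succ b_2,\qquad a_2:b_2\succ b_1,\qquad b_1:a_2\succ a_1,\qquad b_2:a_1\succ a_2. \tag{1}$$
Require exactly one of $a_1,a_2$ to be matched. The admissible matchings are the single edges $a_1b_1$, $a_2b_1$, $a_2b_2$, $a_1b_2$. Each loses to the next, cyclically, by two votes to one.

Our classification depends on how one can move within $D$. Write $\chi_v$ for the unit vector at $v$. A *step* is a vector of one of three types:

- a *unit step* $\pm\chi_v$;
- a *pair step* $\pm(\chi_a+\chi_b)$, with $a\in A$ and $b\in B$;
- a *transfer* $\chi_u-\chi_v$, with $u\ne v$ on the same side.

A step $s$ *leads from $x$ towards $y$* if $s_v(y_v-x_v)>0$ whenever $s_v\neq0$.

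**Definition 3 (Exchangeable and aligned sets).** A set $D$ is *exchangeable* if, for all distinct $x,y\in D$, some step $s$ leading from $x$ towards $y$ satisfies $x+s\in D$ and $y-s\in D$. It is *aligned* if $s$ can always be chosen to be a unit step or a pair step. It is a *box* if it is a product of integer intervals.

Every box is aligned. Exchangeability is a weak form of the exchange axiom for M$^\natural$-convex sets [15], with the $B$-coordinates negated. It holds for lower and upper bounds on the totals of disjoint or nested regions, each contained in one side.

**Our results:** Our main result classifies all joint quotas.

**Theorem 1.** *Fix a joint quota $D$.*

1. *If $D$ is a box, a maximum size popular critical matching of any $D$-instance can be computed in polynomial time. All such matchings have the same degree vector.*
2. *If $D$ is aligned but not a box, every $D$-instance has a popular critical matching, and one can be computed in polynomial time. Computing one of maximum size is NP-hard, and those of maximum size may have different degree vectors.*
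3. *If $D$ is not aligned, some $D$-instance with one group has no popular critical matching. Deciding existence is NP-hard even with four groups.*

Part 1 is essentially the result of [17], with hard bounds added. Parts 2 and 3 are the contribution of this paper. Their negative statements use auxiliary vertices with quotas $[0,1]$ and $[1,1]$.

Next, we describe the aligned sets.

**Theorem 2.** *A joint quota is aligned if and only if it is exchangeable and closed under coordinatewise maximum and minimum. Every aligned joint quota is the set of integer solutions of a system of bounds*
$$l_v\le x_v\le u_v,\qquad l_{ab}\le x_a-x_b\le u_{ab}\quad(a\in A,\ b\in B).$$
*Conversely, a joint quota given by such bounds is aligned if each terminal occurs in at most one bounded difference.*

Thus, **among restrictions on one side of the market, individual lower and upper quotas are the only ones that guarantee a popular critical matching**. Across the two sides, the only further possibilities are certain systems of balance conditions. Not all such systems qualify: $x_a=x_b=x_{b'}\in\{0,1\}$ is not aligned.

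Finally, example (1) is the worst that can happen under an exchangeable quota.

**Theorem 3.** *Fix an exchangeable joint quota $D$. For any $D$-instance, one can compute in polynomial time a critical matching $M$ such that every critical $N$, under every $\mathbf{corr}$, receives at most twice as many votes as $M$. The factor 2 is best possible for this class.*

**Challenges with joint quotas:** In the algorithm of [17], a vertex compares its degree with its own quotas. Under a joint quota, its permitted degrees depend on other vertices. We therefore let a planner choose target degrees in response to charges, and we tie these charges to the levels of the vertices. A parity argument shows that only transfers can then gain votes against the output. For the negative results, $D$ is arbitrary. We use lower quotas to confine a group to two chosen vectors of $D$, so that it behaves like a single edge.

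**Related work:** Popularity originates with Gärdenfors [8], and the unpopularity factor bounded in Theorem 3 is due to McCutchen [14]. Kavitha [11] introduced the method of levels. It was extended to capacities in [1, 18] and to lower quotas in [12, 16, 17].

The closest later work is by Csáji, Király, Takazawa and Yokoi [2]. They find a popular matching among those of maximum weight when each vertex has its own matroid constraint. They also prove that deciding whether some matching is popular among those of size at least $k$ is NP-hard. That is one particular joint restriction, involving an entire side. Cseh, Friedrich and Peters [3] prove hardness for projects that may be closed, under one-sided preferences. Kojima, Sun and Yu [13] answer a question analogous to ours for the substitutes condition in markets with salaries.

Our bids are a form of Kavitha's levels, and our termination proof follows the push–relabel method [9]. Lemmas 4 and 5 are standard exchange arguments [15], which we prove in the form needed. Balance conditions also appear in Fleiner's stable flows [6].

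## 2. Our algorithm

Let $D$ be exchangeable. Let $X$ be the set of integer vectors $x$ that lie in $D$ on each group and satisfy $0\le x_v\le\min\{q^+(v),\deg_G(v)\}$. Products and intersections with boxes preserve each of the properties in Definition 3, so $X$ inherits them from $D$. Discard isolated vertices, whose coordinates vanish on $X$. Put $n=|V|$ and $m=|E|\ge1$.

**Lemma 4.** *Let $X$ be any exchangeable set and let $x,y\in X$. Then $y-x$ is a sum of steps $s_1,\dots,s_k$, each leading from $x$ towards $y$, such that $x+s_i\in X$ and*
$$\sum_i\bigl(F(x+s_i)-F(x)\bigr)\le F(y)-F(x)$$
*for every separable convex function $F$. If the exchange property holds with only some types of steps, only those types are needed.*

*Proof.* Take $s_1$ from Definition 3. Convexity in each coordinate gives $F(x+s_1)+F(y-s_1)\le F(x)+F(y)$. Apply induction to $x$ and $y-s_1$. ∎

**Bids and charges.** Put $\delta=1/(8m)$ and $K=4m+2$. Each vertex $v$ has an integer *clock* $\tau_v$. Write $\tau_v=17m\ell+r$ with $0\le r<17m$. The *bid* $\beta_v(e)$ equals $\ell+1$ on the $\min\{r,\deg_G(v)\}$ favourite edges of $v$, and equals $\ell$ on its other edges. The *charge* of $v$ is
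$$h_v=2\ell-\tfrac12+\delta\max\{0,r-m\}.$$
Increasing $\tau_v$ by one either raises one bid by one, or raises $h_v$ by $\delta$, or changes nothing. For every edge $e$ at $v$,
$$2\beta_v(e)-\tfrac52\le h_v\le2\beta_v(e)-\tfrac12. \tag{2}$$

The bids determine the edge set
$$M=\{e=ab:\ \beta_a(e)+\beta_b(e)\ge1\}.$$
The planner keeps a *target* $x\in X$ that minimizes
$$\Phi_h(x)=K\operatorname{def}(x)+h\cdot x+\delta\sum_vx_v^2 .$$
A step within $X$ changes the last term by less than $1/2$, since all coordinates lie in $[0,m]$. This term ensures that the target moves one step at a time.

**Lemma 5.** *Let $x$ minimize $\Phi_h$ over $X$, and let $h'=h+\varepsilon\delta\chi_v$ with $\varepsilon=\pm1$. Then $\Phi_{h'}$ is minimized by $x$, or by $x+s$ for a step $s$ with $s_v=-\varepsilon$.*

*Proof.* Let $y$ be a minimizer of $\Phi_{h'}$ nearest to $x$ in the $\ell_1$ norm. Suppose $y\neq x$, and take $s$ from Definition 3. Let $R=\sum_{w:s_w\ne0}(|y_w-x_w|-1)\ge0$. Expanding the squares and using convexity of the deficiency gives
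$$\Phi_h(x+s)+\Phi_h(y-s)\le\Phi_h(x)+\Phi_h(y)-2\delta R. \tag{3}$$
The choice of $y$ and the inequality $\Phi_h(x+s)\ge\Phi_h(x)$ imply
$$0<\Phi_{h'}(y-s)-\Phi_{h'}(y)\le-\varepsilon\delta s_v-2\delta R.$$
Hence $s_v=-\varepsilon$ and $R=0$, so $(x+s)_v=y_v$. Since $\Phi_h(y-s)\ge\Phi_h(x)$, inequality (3) also gives $\Phi_h(x+s)\le\Phi_h(y)$. Therefore $\Phi_{h'}(x+s)\le\Phi_{h'}(y)$. ∎

Let $\sigma_v=1$ on $A$ and $\sigma_v=-1$ on $B$. The *excess* of $v$ is
$$\operatorname{ex}(v)=\sigma_v\bigl(x_v-\deg_M(v)\bigr).$$
To *raise* $v$, add $\sigma_v$ to its clock. To *lower* $v$, subtract $\sigma_v$. In either case we update $M$, and if the charge changes we update $x$ by Lemma 5.

**Algorithm 1.**

1. Set all clocks to zero and compute a minimizer $x$ of $\Phi_h$.
2. While some vertex has positive excess, raise it.
3. While some vertex has negative excess, lower it.
4. Return $M$.

By Lemma 4, a vector that no step improves is a global minimizer. The values of $\Phi_h$ in Line 1 are multiples of $\delta$ in a range of length $O(m^2)$. So local search performs Line 1 in polynomial time. For fixed $D$, a starting vector is found by inspecting each group.

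**Lemma 6.** *Raising $v$ decreases $\operatorname{ex}(v)$ by zero or one and decreases no other excess. Lowering $v$ increases $\operatorname{ex}(v)$ by zero or one and increases no other excess.*

*Proof.* Suppose $v$ is raised. If $M$ changes, then an edge at $v$ is added when $v\in A$ and removed when $v\in B$. Either way, one unit of excess moves from $v$ to the other endpoint.

If $x$ changes by a step $s$, then $\sigma_vs_v=-1$. Any second nonzero coordinate $w$ has $\sigma_ws_w=1$, by the definition of a step. Lowering is symmetric. ∎

**Lemma 7.** *Algorithm 1 stops after $O(n^2m^2)$ clock changes and returns an admissible matching with $\deg M=x$.*

*Proof.* Call $\eta_v=\sigma_vh_v$ the *height* of $v$, and put $\Gamma=2K+1$. Call a set $S\subseteq V$ *high* if all its heights exceed both zero and all heights outside $S$ by at least $\Gamma$. We claim that a high set has total excess at most zero.

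Consider an edge $ab$. If $a\in S$ and $b\notin S$, then $h_a+h_b\ge\Gamma$, so $ab\in M$ by (2). If $b\in S$ and $a\notin S$, then $h_a+h_b\le-\Gamma$, so $ab\notin M$. Hence $M$ maximizes $\sum_{v\in S}\sigma_v\deg_M(v)$ over all edge sets.

A step $s$ with $\sum_{v\in S}\sigma_vs_v<0$ has $h\cdot s\le-\Gamma$. If $x+s\in X$, the other terms of $\Phi_h$ grow by less than $2K+1/2$, contradicting optimality of $x$. By Lemma 4, therefore, $x$ minimizes $\sum_{v\in S}\sigma_vx_v$ over $X$. Comparing both sums with the degree vector of an admissible matching proves the claim.

Symmetrically, a set has nonnegative total excess if its heights lie at least $\Gamma$ below zero and below all other heights.

During Line 2, a vertex that has been raised keeps nonnegative excess, by Lemma 6. This applies to every vertex of height above $1/2$. Suppose a vertex $v$ of positive excess has $\eta_v>1/2+n\Gamma$. The heights then leave a gap longer than $\Gamma$ inside $[1/2,\eta_v]$. The vertices above the gap form a high set of positive total excess, a contradiction.

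During Line 3 all excesses stay nonpositive. The same gap argument shows that no vertex of height below $-n\Gamma$ is lowered.

Moving a clock by $17m$ moves its height by 2. Each clock therefore changes $O(mn\Gamma)$ times. At termination all excesses vanish, so $\deg M=x\in X$. ∎

## 3. Criticality and popularity of $M$

Fix the final state of Algorithm 1. For each vertex $v$, take the following maxima over its edges:
$$\gamma_v=\max_e\,(1-2\beta_v(e)),\qquad\lambda_v=\max_e\,(2\beta_v(e)-2).$$
Then $\gamma_v$ is odd and $\lambda_v$ is even. By (2),
$$\gamma_v\le\tfrac12-h_v,\qquad\lambda_v\le\tfrac12+h_v. \tag{4}$$
Define $\Psi(z)=\sum_v\bigl(\gamma_v\max\{z_v,0\}+\lambda_v\max\{-z_v,0\}\bigr)$. This function plays the role of a dual certificate.

**Lemma 8.** *For every matching $N$ and every $\mathbf{corr}$, we have $\Delta(N,M,\mathbf{corr})\le\Psi(\deg N-x)$.*

*Proof.* Suppose $v$ pairs $f\in N\setminus M$ with $e\in M\setminus N$. If $v$ prefers $f$, then $\beta_v(f)\ge\beta_v(e)$. In any case $\beta_v(f)\ge\beta_v(e)-1$. So its vote for $N$ is at most
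$$2\beta_v(f)-(2\beta_v(e)-1).$$
If $f$ is paired with $\bot$, the vote is $1\le2\beta_v(f)+\gamma_v$. If $e$ is paired with $\bot$, the vote is $-1\le\lambda_v-(2\beta_v(e)-1)$.

Sum these bounds. The terms $\gamma_v$ and $\lambda_v$ total $\Psi(\deg N-x)$. An edge $f=ab\in N\setminus M$ contributes $2(\beta_a(f)+\beta_b(f))\le0$. An edge $e=ab\in M\setminus N$ contributes $-2(\beta_a(e)+\beta_b(e)-1)\le0$. ∎

**Lemma 9.** *Let $N$ be admissible with degree vector $y$, and decompose $y-x$ as in Lemma 4. Suppose the decomposition has $j$ transfers and $p$ positive unit steps. Then, for every $\mathbf{corr}$,*
$$\Delta(N,M,\mathbf{corr})\le K(\operatorname{def}(y)-\operatorname{def}(x))+j-p.$$
*Moreover, $M$ is critical.*

*Proof.* For a step $s$ with $x+s\in X$, put
$$\theta(s)=\Psi(s)-K(\operatorname{def}(x+s)-\operatorname{def}(x)).$$
By (4), $\Psi(s)\le\|s\|_1/2-h\cdot s$. Optimality of $x$ gives
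$$-h\cdot s<K(\operatorname{def}(x+s)-\operatorname{def}(x))+\tfrac12.$$
Hence $\theta(s)<(\|s\|_1+1)/2$. Since $K$ is even, $\theta(s)$ is an integer with the same parity as the number of positive entries of $s$. This yields the following bounds.

| Step | $\chi_v$ | $-\chi_v$ | pair step | transfer |
|---|---|---|---|---|
| Upper bound on $\theta$ | $-1$ | $0$ | $0$ | $1$ |

The steps of the decomposition agree in sign in each coordinate, so $\Psi(y-x)=\sum_i\Psi(s_i)$. Lemmas 4 and 8 now give the inequality.

Finally, $j\le2m$ and $\Delta\ge-2m$. As $K>4m$, the inequality rules out $\operatorname{def}(y)<\operatorname{def}(x)$. ∎

*Proof of the positive statements of Theorem 1.* If $D$ is aligned, we can take $j=0$, so $M$ is popular. If $D$ is a box, we can use unit steps alone. Then every critical $N$ with $\deg_N(v)>x_v$ for some $v$ loses to $M$. So every popular critical matching has degree vector at most $x$, with equality if its size is $|M|$. ∎

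*Proof of Theorem 3.* Let $N$ be critical with degree vector $y$. Each transfer has a negative entry, so $j\le\sum_v\max\{x_v-y_v,0\}$. This sum counts the pairs in which a partner in $M$ is compared with $\bot$. Hence $M$ receives at least $j$ votes. By Lemma 9, $N$ receives at most $j$ more votes than $M$. Example (1) shows tightness, since $\{(1,0),(0,1)\}$ on one side is exchangeable. ∎

## 4. Structure of joint quotas

### 4.1 Aligned sets

*Proof of Theorem 2.* Let $D$ be aligned, let $x\ne y$ lie in $D$, and take a unit or pair step $s$ from Definition 3. If $s\ge0$, replace $x$ by $x+s$. If $s\le0$, replace $y$ by $y-s$. This preserves $x\vee y$ and reduces the distance, so $x\vee y\in D$ by induction. The argument for $x\wedge y$ is symmetric.

Conversely, let $D$ be exchangeable and closed under $\vee$ and $\wedge$. If Definition 3 supplies a transfer $s=\chi_u-\chi_v$, then $\chi_u$ also works. Indeed, $x+\chi_u=x\vee(x+s)$ and $y-\chi_u=y\wedge(y-s)$.

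Now let $D$ be aligned, and let an integer vector $z$ satisfy all bounds of the stated form that are valid on $D$. It suffices to find, for all terminals $v,w$, a vector $x^{vw}\in D$ agreeing with $z$ at $v$ and $w$. For then $z=\bigvee_v\bigwedge_wx^{vw}\in D$.

The projection $D'$ of $D$ to these coordinates is aligned, as one sees by applying Definition 3 to nearest preimages of two points. Take $x\in D'$ nearest to the projection of $z$ in the $\ell_1$ norm, and suppose the two differ. By symmetry assume $x_v<z_v$. Then $x+\chi_v\notin D'$.

Some point of $D'$ has a larger $v$-coordinate than $x$. By Lemma 4, $w$ is on the side opposite to $v$ and $x+\chi_v+\chi_w\in D'$. The choice of $x$ forces $z_w\le x_w$. So some point of $D'$ has a larger value of $x_v-x_w$, and Lemma 4 gives $x-\chi_w\in D'$.

Apply Definition 3 to $x-\chi_w$ and $x+\chi_v+\chi_w$. The steps $\chi_w$ and $\chi_v+\chi_w$ each give $x+\chi_v\in D'$. The step $\chi_v$ gives $x+\chi_v-\chi_w\in D'$, whose maximum with $x$ is $x+\chi_v$. Every case is a contradiction.

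For the last statement, $D$ is a product of intervals and of two-dimensional sets with one bounded difference. Take two points $x,y$ in a factor of the latter kind. If $y_a-x_a$ and $y_b-x_b$ are nonzero with the same sign, use the pair step, which preserves the difference. Otherwise use a unit step, which keeps both new differences between $x_a-x_b$ and $y_a-y_b$. ∎

### 4.2 Rigid pairs

Now let $D$ be arbitrary. For distinct $x,y\in D$, write $y-x=s_1+\dots+s_k$, where $k=\|y-x\|_1$ and $s_i=\pm\chi_{t_i}$. We call $i$ a *port* at terminal $t_i$. Its *polarity* is $\pi_i=\sigma\cdot s_i\in\{\pm1\}$. For $S\subseteq[k]$, put
$$x(S)=x+\sum_{i\in S}s_i,\qquad\mathcal F=\{S:x(S)\in D\}.$$

The pair $(x,y)$ is *rigid* if there are integer weights $\omega_i$ with $\omega([k])=0$ and $\omega(S)<0$ for all $S\in\mathcal F\setminus\{\emptyset,[k]\}$. Equivalently, $\emptyset$ and $[k]$ are adjacent vertices of the convex hull $P$ of the incidence vectors of $\mathcal F$. Reversing a rigid pair keeps it rigid and reverses all polarities.

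**Claim 1.** *If $k=2$ and $(x,y)$ is not rigid, then $x+s_1$ and $x+s_2$ both lie in $D$.*

Indeed, if $x+s_2\notin D$, then $\omega=(-1,1)$ shows rigidity. The other case is symmetric.

We use the characterization of generalized polymatroids by their edge directions, together with their exchange property; see [7, §17] and [15, Ch. 4].

**Fact A.** *Suppose a polytope has integer vertices and each of its edges is parallel to some $\chi_i$ or $\chi_i-\chi_j$. Let $z,z'$ be integer points of it with $z_i<z'_i$. Then it contains $z+d$ and $z'-d$, where $d=\chi_i$ or $d=\chi_i-\chi_j$ for some $j$ with $z_j>z'_j$.*

**Lemma 10.** *(a) If $D$ is not aligned, it has a rigid pair whose difference is neither a unit step nor a pair step. (b) If $D$ is aligned but not a box, it has a rigid pair whose difference is a pair step.*

*Proof.* (a) Suppose every rigid pair differs by a unit or pair step. Fix distinct $x,y\in D$, and let $S,S'$ be adjacent vertices of their polytope $P$. There are two cases.

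- Some $i\in S\setminus S'$ and $j\in S'\setminus S$ have $t_i=t_j$. Swapping $i$ and $j$ gives two members of $\mathcal F$ with the same midpoint. Adjacency forces $S'=S-i+j$, and we have $\pi_i=\pi_j$.
- There are no such $i,j$. The polytope of the pair $(x(S),x(S'))$ is then, up to reflecting coordinates, the face of $P$ obtained by fixing all coordinates outside $S\triangle S'$. So this pair is rigid and differs by a unit or pair step.

In both cases, multiplying each coordinate $i$ by $\pi_i$ makes the edge parallel to some $\chi_i$ or $\chi_i-\chi_j$. Apply Fact A to the images of $\emptyset$ and $[k]$, in a suitable order. We obtain a set $I$ with $I,[k]\setminus I\in\mathcal F$ that consists of one port or of two ports with opposite polarities. Hence $s=\sum_{i\in I}s_i$ is a step with $x+s,y-s\in D$.

If $s$ is a transfer, neither $(x,x+s)$ nor $(y,y-s)$ is rigid. By Claim 1, either unit part of $s$ can replace $s$. Thus $D$ is aligned.

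(b) Otherwise Claim 1 lets us replace every pair step by a unit step in the same way. By Lemma 4, every unit step from one point of $D$ towards another then stays in $D$. By Theorem 2, $D$ has a least and a greatest element. It therefore equals the box between them. ∎

## 5. Non-existence and hardness

Both reductions start from a theorem of Faenza, Kavitha, Powers and Zhang [5, Theorem 13].

**Fact B.** *Given a one-to-one bipartite instance with strict preferences and no lower quotas, and two of its edges, it is NP-complete to decide whether some popular matching contains both.*

### 5.1 Scored graphs

We first introduce an intermediate model. A *scored graph* has vertices on sides $A$ and $B$. Its edges may join any two distinct vertices, and it may have *half-edges* with a single end. Every vertex ranks its edges strictly, and every edge has an integer *score*.

A perfect matching covers each vertex exactly once. The *margin* of one perfect matching $N$ over another $M$ is the net vote for $N$, plus the total score of $N$, minus that of $M$. We say that $N$ *beats* $M$ if the margin is positive. An unbeaten perfect matching is *popular*.

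Half-edges, and edges of even score between the two sides, are *plain*. A rigid pair with $k\ge2$ ports, two of which are numbered 1 and 2, *realizes* an edge $u_1u_2$ of score $c$ if:

- $u_i\in B$ when $\pi_i=1$, and $u_i\in A$ when $\pi_i=-1$; and
- when $k=2$, the score $c$ has the parity of the number of $i\in\{1,2\}$ for which $t_i$ and $u_i$ are on the same side.

**Lemma 11.** *Let $H$ be a scored graph with a perfect matching. Suppose some edges are marked, every marked edge is realized by a rigid pair of $D$, and every other edge is plain. Then there is a $D$-instance, with one group per marked edge, whose popular critical matchings correspond bijectively to the popular perfect matchings of $H$. For fixed $D$ and bounded scores, it can be built in polynomial time.*

*Proof.* Give the vertices of $H$ quotas $[1,1]$. We replace each edge by a gadget, which inherits the rank of that edge at its ends.

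**Wires.** A *wire* is a path with $r\ge2$ new inner vertices, each with quotas $[1,1]$ and no other neighbours. A matching of deficiency zero uses one of its two alternating edge sets. Each inner vertex can be made to prefer either set. Their net vote can therefore be any $c$ with $|c|\le r$ and $c\equiv r\pmod2$.

A *loose wire* ends at a new leaf with quotas $[0,1]$. Its length may have either parity, so its net vote, including that of the leaf, can be any integer.

**Unmarked edges.** Replace a two-ended edge by a wire with $r$ even, and a half-edge by a loose wire. The gadget is *on* when it covers the ends of the original edge. Make its net vote for on against off equal to the score.

**Marked edges.** Let $(x,y)$ realize the edge $u_1u_2$. Add a group. Give each terminal $t$ quotas $[0,\max\{1,x_t,y_t\}]$, an arbitrary preference order, and $\min\{x_t,y_t\}$ private leaves with quotas $[1,1]$. For $i=1,2$, join $t_i$ to $u_i$ by a wire whose length respects the bipartition. For $i\ge3$, attach a loose wire to $t_i$.

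Call port $i$ *on* if its edge at $t_i$ is used and $s_i=\chi_{t_i}$, or if that edge is unused and $s_i=-\chi_{t_i}$. When $S$ is the set of ports that are on, the group has degree vector $x(S)$. The polarity condition says that, for $i=1,2$, the wire covers $u_i$ exactly when port $i$ is on.

Compare the states $S=[k]$ and $S=\emptyset$. The two partner sets of a terminal $t$ are nested, so its net vote is $y_t-x_t$ under every $\mathbf{corr}$. If $k\ge3$, a loose wire lets us make the gadget's total vote equal to the score. If $k=2$, the terminals contribute an even number, and wire $i$ has an odd number of inner vertices exactly when $t_i$ and $u_i$ are on the same side. The parity condition again lets us match the score.

Call a matching of deficiency zero *proper* if $S\in\{\emptyset,[k]\}$ in every group. Proper matchings are admissible and correspond to the perfect matchings of $H$. Between two of them, $\Delta$ equals the margin. Since a proper matching exists, all critical matchings have deficiency zero.

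**Excluding other matchings.** Let $L$ be the sum of all upper quotas so far. In every group, insert $2L|\omega_i|$ further inner vertices into the wire of port $i$. They prefer on if $\omega_i>0$ and off if $\omega_i<0$.

Their net vote between proper matchings is zero, since $\omega([k])=0$. Their net vote for a proper matching against an improper critical one is at least $2L$, while the other vertices cast at most $L$ votes. So every proper matching defeats every improper critical matching, under every $\mathbf{corr}$. The lemma follows. ∎

### 5.2 Joint quotas that are not aligned

Consider a scored graph with a distinguished vertex, its *gate*. Its perfect matchings are its *open states*. The perfect matchings of the graph without the gate are its *closed states*. We call the graph a *trap* if it has states of both kinds and the following hold.

- **(T1)** Open states use an odd number of half-edges, and closed states use an even number.
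- **(T2)** Every open state is beaten by an open state. Some closed state $o$ beats all other closed states.
- **(T3)** Of two distinct states with the same half-edges, one beats the other.

The *mirror* of a trap is a copy with the sides interchanged.

**Lemma 12.** *If $D$ is not aligned, there is a trap with exactly one non-plain edge such that rigid pairs of $D$ realize both this edge and its mirror.*

*Proof.* Take the pair from Lemma 10(a). Either its difference is a transfer, or it has two ports of equal polarity.

**A transfer.** The pair realizes every edge of odd score between the two sides. Start with example (1). Give $b_1$ and $b_2$ last-ranked half-edges. Add a vertex $b_3\in B$ with list $a_2\succ a_1$, ranked last by both. Give $a_1b_3$ score 1 and all other edges score 0. In every comparison, this score cancels the vote of $b_3$.

Let the gate be $b_1$. The four open states correspond to the four single edges in (1) and beat one another cyclically. Each uses one half-edge, and two states with the same half-edge are consecutive in the cycle. The two closed states use no half-edge, and the one containing $a_1b_2$ beats the other.

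**Two ports of equal polarity.** For some $\kappa\in\{0,1\}$, the pair and its reverse realize edges of score $\kappa$ within either side. Take the familiar roommates triangle on $p_0\in A$ and $p_1,p_2\in B$. Vertex $p_i$ ranks $p_{i+1}$ first, $p_{i-1}$ second and its own half-edge last, with indices modulo 3. Give $p_1p_2$ score $\kappa$, the half-edge at $p_0$ score $-\kappa$, and all other edges score 0.

Let the gate be $p_0$. The three open states with one triangle edge have score 0 and beat one another cyclically. They also beat the state with three half-edges. The closed state $\{p_1p_2\}$ beats the closed state with two half-edges. Distinct states use different sets of half-edges, so (T3) holds vacuously. ∎

*Proof of Theorem 1, part 3.* By (T2), a trap has no popular perfect matching. Lemmas 11 and 12 give the required instance with one group.

For hardness, form a *double trap* from a trap and its mirror. Fuse each half-edge with its mirror image into one edge, keeping the ranks and adding the scores. The fused edges are plain. Each of the two gates will receive one outside edge, which it ranks first.

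A perfect matching induces a pair of states $(Y,Z)$ that use the same half-edges. By (T1), both are open or both are closed. Hence either both outside edges are used or neither is.

Every pair other than $(o,o)$ can be beaten without changing the outside edges. If $Y\ne Z$, replace the loser by the winner, using (T3). If $Y=Z\ne o$, improve both by (T2).

Let $\mu$ be the largest margin of an open state over $o$ in a single trap, counting the gate's vote as $-1$. The largest margin of an open pair over $(o,o)$ is then $2\mu$.

Now take an instance $G$ with edges $e,f$ as in Fact B. Add a last-ranked half-edge at every vertex and give all edges score 0. Call this scored graph $H_G$. Its perfect matchings correspond to the matchings of $G$, with the same margins.

Replace each of $e$ and $f$ by a double trap. Join each endpoint to the gate on the opposite side, at the rank of the replaced edge. Give these two outside edges scores $2\mu$ and $0$. Closed pairs represent using the replaced edge, and open pairs represent omitting it. Including the outside scores, the best pair of either kind has margin exactly zero over $(o,o)$.

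A popular perfect matching must have both double traps in state $(o,o)$. Such a perfect matching represents a matching $M$ of $G$ containing $e$ and $f$. For any matching $N$ of $G$, the best representative of $N$ has the same margin over it as $N$ has over $M$ in $G$. Thus a popular perfect matching exists exactly when $G$ has a popular matching containing $e$ and $f$. There are four non-plain edges, and Lemma 11 completes the reduction. ∎

### 5.3 Maximum size under aligned quotas

*Proof of the negative statements of Theorem 1, part 2.* By Lemma 10(b), after reversing if necessary, $D$ has a rigid pair with $y-x=-(\chi_a+\chi_b)$. It realizes every edge of score 0 between the two sides. In its gadget, both wires join vertices on the same side and so have even length. The gadget therefore uses equally many edges when on and when off.

The same holds for the loose wire of a half-edge of score 0, which also has even length. In contrast, the wire of an unmarked two-ended edge uses one more edge when on.

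Take $G,e,f$ as in Fact B. Apply Lemma 11 to $H_G$, marking every two-ended edge except $e$ and $f$. The popular critical matchings correspond to the popular matchings $M$ of $G$. Their sizes are $C+|M\cap\{e,f\}|$, where $C$ is known from the construction. Computing a largest one therefore decides the problem in Fact B.

Finally, let $G$ be example (1) without its joint quota, and mark all four edges. Both perfect matchings of $G$ are popular, and all proper matchings have the same size. We obtain two maximum size popular critical matchings whose degrees differ at the terminals. ∎

## 6. Conclusion

We determined how far the guarantees of [17] extend to fixed joint quotas on disjoint groups. Existence of a popular critical matching survives exactly for aligned quotas. Among these, the Rural Hospitals property survives exactly for boxes, and so does efficient size maximization unless P = NP. Under exchangeable quotas, some critical matching never loses to another by more than two votes to one.

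Our counterexamples use lower quotas outside the groups. The classification for markets without such lower quotas remains open.
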